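# A Short Proof of a Corrected Consistency Theorem for Edge-preserving Denoising of Image Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yi and Qiu (2021) denoise an image sequence by choosing among three local linear fits, and their main theorem states that the result is consistent at every interior point. We analyze their estimator with a single law of large numbers, uniform over half-spaces. Assume that the bandwidths and the threshold tend to zero, that the window contains more and more pixels in each direction, and that the noise is pairwise mixing with uniformly integrable squares. We prove consistency at every fixed interior point where the image is continuous. The same argument covers points approaching a smooth edge at the scale of the bandwidth, provided that one half of the window is asymptotically free of the edge. The original proof takes this proviso for granted, and we give conditions that guarantee it. Two counterexamples, one on an edge and one near a moving edge, show that the theorem is false without restrictions of this kind.

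**Keywords:** Consistency; Edge-preserving image denoising; Image sequence; Jump regression analysis; Local smoothing; Uniform law of large numbers

## 1. Introduction

Satellites, microscopes and medical scanners record the same scene many times. Averaging over nearby pixels and frames reduces the noise in such records, but it also blurs the boundaries of objects. Yi and Qiu (2021) address this by fitting an affine function in a space-time window, cutting the window perpendicular to the fitted gradient, and refitting on each half. Residual mean squares decide which fit is reported. Their Theorem 3 asserts pointwise consistency under correlated noise.

The procedure belongs to jump regression analysis (JRA; Qiu 2005). Its closest predecessors are the single-image methods of Gijbels et al. (2006) and Qiu (2009), which rest on the idea that the fitted gradient is nearly normal to a nearby edge. Other edge-preserving estimators are analyzed by Polzehl and Spokoiny (2003) and Hillebrand and Müller (2007). For the image sequence estimator, the only proof we know is the original one. It expands the fitted coefficients, splits each residual mean square into three terms, and evaluates the limits explicitly, separately near and away from edges.

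Our proof needs none of these expansions. Every quantity in the procedure is a continuous function of one moment matrix, and this matrix converges uniformly over all ways of halving the window. The uniformity also justifies the use of halves chosen from the data, a point that the original proof passes over. No Taylor remainder, mixing rate or sixth moment is required. The idea that a residual mean square tends to the noise variance plus a lack-of-fit term is taken from the JRA papers above. The uniformity argument is classical bracketing (Blum 1955, DeHardt 1971; see also Ranga Rao 1962), and the covariance bound is that of Ibragimov (1962). Both are written out below.

The original theorem cannot be proved word for word, because it is false. It has two readings, and we treat both under the conditions of Subsection 2.2.

* For a *fixed* point, it fails on the edges. We prove it at every other interior point, whatever the shape of the edges.
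* For a point that *approaches* an edge as the window shrinks, the original proof asserts that one of the two halves has no lack of fit in the limit. At smooth edges we prove consistency whenever that assertion holds, and we give sufficient conditions for it. Near a moving edge, consistency can fail, even with the kernel used by Yi and Qiu.

Section 2 gives the estimator and the conditions. Section 3 states the results and the counterexamples, and Section 4 concludes. The main proof occupies Appendices A.1–A.3. Appendix A.4 applies it to smooth edges, and Appendix A.5 verifies the second counterexample.

## 2. Materials and Methods

### 2.1. JRA model and its estimation

The observations are

$$Z_i=f(X_i)+\varepsilon_i,\qquad X_i=(i_1/n_x,\ i_2/n_y,\ i_3/n_t),\tag{1}$$

for $1\le i_1\le n_x$, $1\le i_2\le n_y$ and $1\le i_3\le n_t$. The function $f$ on $[0,1]^3$ is continuously differentiable off a closed edge set $J$. For bandwidths $h=(h_x,h_y,h_t)$ with Euclidean norm $|h|$, put

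$$N=n_xn_yn_t,\qquad H=h_xh_yh_t,\qquad B=\operatorname{diag}(h_x,h_y,h_t).$$

We estimate $f$ at a point $p\in\Omega_h=[h_x,1-h_x]\times[h_y,1-h_y]\times[h_t,1-h_t]$, which may depend on $N$. The rescaled design points are $z_i=B^{-1}(X_i-p)$. They are weighted by a kernel $W$ with support $Q$, so the window is $O(p)=p+BQ$. Yi and Qiu use the product $W(z)=K(z_1,z_2)K(z_3)$, for which $Q$ is the cylinder $\{z_1^2+z_2^2\le1,\ |z_3|\le1\}$.

Let $\mathcal A$ consist of $A_0=\mathbb R^3$ and all half-spaces bounded by a plane through the origin. A half-space may include any part of its boundary. For $A\in\mathcal A$, the weighted residual mean square is

$$e(A)=\min_{a\in\mathbb R,\ g\in\mathbb R^3}\frac{\sum_{z_i\in A}(Z_i-a-g\cdot z_i)^2W(z_i)}{\sum_{z_i\in A}W(z_i)},\tag{2}$$

and the minimizer is denoted by $(\widehat a(A),\widehat g(A))$.

Let $\widehat A_0=A_0$, and let $\widehat A_1,\widehat A_2$ be the two sides of the plane $\widehat g(A_0)\cdot z=0$. If $\widehat g(A_0)=0$, any plane through the origin may be used. This is the cut made by Yi and Qiu, since their gradient estimate is $B^{-1}\widehat g(A_0)$. With $D=e(A_0)-\min_{l=1,2}e(\widehat A_l)$ and a threshold $u>0$, their estimator is

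$$\widehat f(p)=\begin{cases}\widehat a(A_0),&D\le u,\\ \widehat a(\widehat A_l),&D>u\text{ and }\widehat A_l\text{ is the half with the smaller }e.\end{cases}\tag{3}$$

If $D>u$ and the halves tie, their two intercepts are averaged. The conclusion of their main theorem is

$$\widehat f(p)=f(p)+o_p(1).\tag{4}$$

### 2.2. Conditions

Limits are taken as $N\to\infty$, and the following conditions are assumed throughout.

**(C1)** $W$ is a probability density, continuous on its support $Q$ and zero elsewhere. The set $Q\subset[-1,1]^3$ is convex and has the origin in its interior.

**(C2)** The errors have mean $0$ and variance $\sigma^2$, and their squares are uniformly integrable. There is a function $\alpha(r)\to0$ as $r\to\infty$ such that
$$|P(F\cap F')-P(F)P(F')|\le\alpha(r)$$
whenever $F\in\sigma(\varepsilon_i)$, $F'\in\sigma(\varepsilon_{i'})$ and $\|i-i'\|_\infty>r$.

**(C3)** $|h|\to0$, $u\to0$, and $n_xh_x,\ n_yh_y,\ n_th_t\to\infty$.

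Yi and Qiu assume a Lipschitz kernel, an exponentially decaying $\alpha$, and a sixth-moment bound that they apply to all the errors. These imply (C1) and (C2). The last part of (C3) is implicit in their proof, which needs the discretization error $1/(n_{\min}h_{\min})$ to vanish. Without some such condition, the window could contain a single frame and the fits would be singular. We do not use their conditions $|h|^2/h_{\min}\to0$ and $NHh_{\min}^2\to\infty$.

One definition lets us treat all points together. Put $\phi_N(z)=f(p+Bz)-f(p)$. We say that $f$ has the *profile* $\phi$ at $p$ if the $\phi_N$ are uniformly bounded on $Q$ for large $N$ and, for almost every $z\in Q$,

$$\phi_N(z^{(N)})\to\phi(z)\quad\text{whenever }z^{(N)}\to z\text{ in }Q.$$

At a fixed point of continuity the profile is zero. Near a smooth edge it is a step function (Appendix A.4).

## 3. Results

### 3.1. Statistical Properties

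Write $d\mu=W(z)\,dz$. By (C1), $\mu(A)>0$ for every $A\in\mathcal A$. The noiseless counterpart of (2) is

$$R(A)=\min_{a,g}\frac1{\mu(A)}\int_A(\phi(z)-a-g\cdot z)^2\,d\mu,\tag{5}$$

with minimizer $(a(A),g(A))$. With $v(z)=(1,z^\top)^\top$, $v_i=v(z_i)$ and $Y_i=Z_i-f(p)$, define

$$\widehat M(A)=\frac1{NH}\sum_{z_i\in A}W(z_i)\begin{pmatrix}v_iv_i^\top&v_iY_i\\ Y_iv_i^\top&Y_i^2\end{pmatrix},\qquad M(A)=\int_A\begin{pmatrix}vv^\top&v\phi\\ \phi v^\top&\phi^2+\sigma^2\end{pmatrix}d\mu .$$

The following proposition contains all the probability estimates that we need.

**Proposition 1.** *Assume (C1)–(C3), and let $f$ have the profile $\phi$ at $p$. Then*
$$\sup_{A\in\mathcal A}\|\widehat M(A)-M(A)\|=o_p(1).$$

It follows that every fit behaves like the corresponding noiseless fit.

**Theorem 1.** *Under the conditions of Proposition 1, uniformly in $A\in\mathcal A$,*

$$\widehat a(A)=f(p)+a(A)+o_p(1),\qquad \widehat g(A)=g(A)+o_p(1),\qquad e(A)=\sigma^2+R(A)+o_p(1).$$

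When $g(A_0)\ne0$, let $A_1,A_2$ be the two sides of the plane $g(A_0)\cdot z=0$, labeled so that $R(A_1)\le R(A_2)$. We can now state the main result.

**Theorem 2.** *Assume (C1)–(C3).*

*(i) If the profile at $p$ is zero, then (4) holds. In particular, (4) holds at every fixed $p\in(0,1)^3$ where $f$ is continuous, and hence at every fixed interior point outside $J$. If $\nabla f$ is bounded off $J$, it also holds along every sequence $p\in\Omega_h$ with $O(p)\cap J=\emptyset$.*

*(ii) If $f$ has a profile at $p$ with $g(A_0)\neq0$ and $R(A_1)<R(A_2)$, then*
$$\widehat f(p)=f(p)+a(A_1)+o_p(1).$$
*In this case (4) holds if and only if $a(A_1)=0$.*

*(iii) If $f$ has a profile at $p$ that vanishes near the origin, with $g(A_0)\ne0$ and $R(A_1)=0$, then (4) holds.*

The near-edge points considered by Yi and Qiu lie at distance $c|h|$ from a nonsingular part of $J$. For such points Theorem 2 takes the following form.

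**Theorem 3.** *Assume (C1)–(C3). Suppose that $J$ is a $C^1$ surface near $q\in J\cap(0,1)^3$ and that $f$ has a finite limit at $q$ from each side. Let $p\to q$ with $\operatorname{dist}(p,J)=c|h|$ for a constant $c>0$. Then (4) holds under any one of the following conditions:*

*(a) $\min_{l=1,2}e(\widehat A_l)=\sigma^2+o_p(1)$;*

*(b) $W$ is a product kernel with radial factors, and the normal to $J$ at $q$ is purely spatial or purely temporal;*

*(c) $W$ is a product kernel with radial factors, and $h_t/\max(h_x,h_y)$ tends to $0$ or to $\infty$;*

*(d) $W$ is radial on $\mathbb R^3$.*

Condition (a) is asserted without proof in Appendix A.4 of Yi and Qiu (2021). Conditions (c) and (d) allow every orientation of the edge. Condition (c) leaves their estimator unchanged and is compatible with their bandwidth assumptions, for instance with $h_y=h_x$ and $h_t=h_x^{3/2}$.

### 3.2. Counterexamples

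First, (4) cannot hold at all points of $J$. Let $x_0\in(0,1)$ be irrational. The images $I(x>x_0)$ and $I(x\ge x_0)$ produce identical data but differ at $p=(x_0,\frac12,\frac12)$. No estimator is consistent at $p$ for both.

Second, Theorem 3 becomes false if conditions (a)–(d) are dropped. Up to a constant factor, the kernel in the numerical studies of Yi and Qiu is

$$W(z)=k\Big(\sqrt{z_1^2+z_2^2}\Big)\,k(z_3),\qquad k(w)=\max\{e^{-w^2/2}-e^{-1/2},\,0\}.\tag{6}$$

This kernel is not spherically symmetric, so the fitted gradient need not be normal to a tilted edge. The edge can then enter both halves of the window.

**Proposition 2.** *Take the kernel (6), independent $N(0,\sigma^2)$ errors, $n_x=n_y=n_t=n$, $h_x=h_y=h_t=n^{-1/2}$, and any $u\to0$. Let*

$$f(x,y,t)=I\big(t-\tfrac12+s(x-\tfrac12)>0\big),\qquad p=(\tfrac12,\tfrac12,\tfrac12)-c|h|\frac{(s,0,1)}{\sqrt{1+s^2}}.$$

*There is an $s>0$ such that, for every sufficiently small $c>0$, some constant $b_0>0$ satisfies*
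$$P\big(\widehat f(p)-f(p)>b_0\big)\to1.$$

This example meets all the assumptions of Yi and Qiu. Its edge is a plane with constant jump size, and $p$ is at distance $c|h|$ from it.

## 4. Conclusion

One uniform law of large numbers reduces the procedure (2)–(3) to least squares on a noiseless profile. Under (C1)–(C3), this gives consistency at all fixed interior points off the edges, and near smooth edges in the cases listed in Theorem 3. It also reveals a bias near moving edges. In the setting of Theorem 3, a spherical kernel or a temporal bandwidth of smaller order removes that bias. We have not determined the limit of the estimator for a nonzero profile with $g(A_0)=0$ or $R(A_1)=R(A_2)$. Convergence rates and data-driven bandwidths are also outside the scope of these results.

## Appendix A

### Appendix A.1 Proof of Proposition 1

Each entry of $\widehat M(A)$ has the form

$$S(A)=\frac1{NH}\sum_{z_i\in A}\xi_i,\qquad \xi_i=W(z_i)\,\pi(z_i)\,Y_i^j,$$

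where $\pi$ is a monomial, $j\in\{0,1,2\}$ and $Y_i=\phi_N(z_i)+\varepsilon_i$. By (C3), only $O(NH)$ of the points $z_i$ lie in $Q$. With $C$ denoting a generic constant, for large $N$,

$$|\xi_i|\le W(z_i)(1+Y_i^2)\le C(1+\varepsilon_i^2).$$

*A fixed set.* Let $A$ be $\mathbb R^3$, a half-space or a slab. The cells of the rescaled grid with upper corners $z_i$ have volume $1/(NH)$ and vanishing diameter. They cover $Q$ because $p\in\Omega_h$. Thus $ES(A)$ is the integral of the step function equal to $I(z_i\in A)E\xi_i$ on the $i$th cell. These step functions are uniformly bounded and supported in a fixed bounded set. Since $EY_i=\phi_N(z_i)$ and $EY_i^2=\phi_N(z_i)^2+\sigma^2$, and the boundaries of $A$ and $Q$ are null, they converge almost everywhere to the corresponding integrand of $M(A)$. Dominated convergence gives $E\widehat M(A)\to M(A)$.

Next, clip each $\xi_i$ to $[-L,L]$. By uniform integrability, this changes $S(A)-ES(A)$ by an amount whose $L^1$ norm tends to zero as $L\to\infty$, uniformly in large $N$. For two clipped terms $U,V$ whose indices are more than $r$ apart, Fubini's theorem and (C2) give

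$$|\operatorname{Cov}(U,V)|=\Big|\int_{-L}^L\!\int_{-L}^L\operatorname{Cov}\big(I(U>w),I(V>w')\big)\,dw\,dw'\Big|\le4L^2\alpha(r).$$

All other covariances are at most $L^2$. The clipped version of $S(A)$ therefore has variance at most

$$CL^2\Big\{\frac{(2r+1)^3}{NH}+\alpha(r)\Big\}.$$

Letting $N$, then $r$, then $L$ tend to infinity shows that $\widehat M(A)=M(A)+o_p(1)$.

*Uniformity.* Fix $\eta>0$ and a finite $\eta$-net of the unit sphere. For $\gamma$ in the net, put $A_\gamma=\{\gamma\cdot z\ge0\}$ and $T_\gamma=\{|\gamma\cdot z|\le2\eta\}$. Every half-space $A\in\mathcal A$ has its inner unit normal within $\eta$ of some such $\gamma$. Since $|z|<2$ on $Q$, the sets $A$ and $A_\gamma$ agree on $Q\setminus T_\gamma$. Hence

$$|S(A)-S(A_\gamma)|\le\frac1{NH}\sum_{z_i\in T_\gamma}W(z_i)(1+Y_i^2)=\int_{T_\gamma}(1+\phi^2+\sigma^2)\,d\mu+o_p(1),$$

by the result for the fixed set $T_\gamma$. The integral is at most $C\eta$, and it also bounds each entry of $M(A)-M(A_\gamma)$ in absolute value. Only finitely many fixed sets $A_0,A_\gamma,T_\gamma$ are involved, so the supremum in the proposition is at most $C\eta+o_p(1)$. As $\eta$ is arbitrary, the proposition follows. ∎

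### Appendix A.2 Proof of Theorem 1

For a symmetric $5\times5$ matrix with a positive definite $4\times4$ block $\Gamma$, consider the map

$$\begin{pmatrix}\Gamma&b\\ b^\top&\tau\end{pmatrix}\longmapsto\Big(\Gamma^{-1}b,\ \frac{\tau-b^\top\Gamma^{-1}b}{\Gamma_{11}}\Big).\tag{A1}$$

By the normal equations, it sends $\widehat M(A)$ to $(\widehat a(A)-f(p),\widehat g(A),e(A))$, and it sends $M(A)$ to $(a(A),g(A),\sigma^2+R(A))$.

The block $\Gamma(A)=\int_Avv^\top d\mu$ is positive definite, because $\mu(A)>0$ and a nonzero affine function vanishes only on a null set. By dominated convergence, $M(A)$ depends continuously on the unit normal of the half-space $A$. Hence $\{M(A):A\in\mathcal A\}$ is compact, and (A1) is defined and uniformly continuous on a neighborhood of it. Proposition 1 now gives the theorem. The same argument shows that $a(A)$ and $R(A)$ depend continuously on the normal. ∎

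### Appendix A.3 Proof of Theorem 2

(i) If $\phi=0$, then $a(A)=0$ for every $A$. By the uniformity in Theorem 1, all three intercepts in (3) equal $f(p)+o_p(1)$, however the halves are chosen. This gives (4). In the particular cases listed, $\sup_Q|\phi_N|\to0$, either by continuity or by the mean value theorem on the convex set $O(p)$.

(ii) By Theorem 1, $\widehat g(A_0)\to g(A_0)\ne0$ in probability. With matching labels, the normals of $\widehat A_1,\widehat A_2$ therefore converge in probability to those of $A_1,A_2$. Theorem 1 and continuity in the normal give, for $l=0,1,2$,

$$\widehat a(\widehat A_l)=f(p)+a(A_l)+o_p(1),\qquad e(\widehat A_l)=\sigma^2+R(A_l)+o_p(1).\tag{A2}$$

Of the hypotheses in (ii), this step uses only $g(A_0)\neq0$. Separate fits on the two halves are at least as good as a common fit, so

$$R(A_0)\ge\mu(A_1)R(A_1)+\mu(A_2)R(A_2)>R(A_1).$$

Thus $D$ has a positive limit, while $u\to0$. With probability tending to one, (3) reports $\widehat a(\widehat A_1)$, and (A2) gives the claim.

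(iii) Suppose that $R(A)=0$ for a half-space $A\in\mathcal A$. Then $\phi$ agrees $\mu$-almost everywhere on $A$ with an affine function. That function vanishes $\mu$-almost everywhere on a small half-ball at the origin, which has positive mass, so it is identically zero. Hence $\phi=0$ $\mu$-almost everywhere on $A$, and $a(A)=0$.

In particular, $a(A_1)=0$. If $R(A_2)$ were also zero, then $\phi$ would vanish $\mu$-almost everywhere, contradicting $g(A_0)\ne0$. So (ii) applies and yields (4). ∎

### Appendix A.4 Proof of Theorem 3

It suffices to show that every subsequence has a further subsequence along which (4) holds. We may therefore assume that $p$ stays on one side of $J$ and that $B\omega/|h|\to\nu$, where $\omega$ is the unit normal at $q$ pointing away from that side.

Near $q$, write $J=\{\psi=0\}$ with $\psi\in C^1$ and $\nabla\psi(q)=\omega$. A point $p_*$ of $J$ nearest to $p$ tends to $q$, and $p_*-p$ is normal to $J$ at $p_*$. Thus $p_*-p=c|h|(\omega+o(1))$. By the mean value theorem, uniformly in $z\in Q$,

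$$\psi(p+Bz)=\omega\cdot(p+Bz-p_*)+o(|h|)=|h|\{\nu\cdot z-c+o(1)\}.$$

So $f$ has the profile $\phi(z)=d\,I(\nu\cdot z>c)$, where $d$ is the signed jump at $q$. This profile vanishes near the origin.

If the profile is zero on $Q$, Theorem 2(i) applies. Otherwise $d\ne0$ and $0<\mu(\nu\cdot z>c)<1$, so $\phi$ has nonzero covariance with $\nu\cdot z$ under $\mu$. The normal equations then force $g(A_0)\ne0$. By Theorem 2(iii), it remains to check that $R(A_1)=0$.

Under (a), this follows from (A2). Under (b) or (c), either $\nu_3=0$ or $\nu_1=\nu_2=0$. In these cases, and also under (d), the rotation by $180^\circ$ about the axis $\mathbb R\nu$ preserves both $W$ and $\phi$. The least squares fit is unique, so the rotation fixes $g(A_0)$, which must be a multiple of $\nu$. One of the two halves is then $\{\nu\cdot z\le0\}$, where $\phi=0$. Hence $R(A_1)=0$. ∎

### Appendix A.5 Proof of Proposition 2

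Here $f(p)=0$, and the profile is $I(z_3+sz_1>\delta)$ with $\delta=c\sqrt{3(1+s^2)}$. We first study the noiseless problem (5) at $\delta=0$, and show that its three intercepts are positive for small $s$.

*The cut is not parallel to the edge.* Put $m_j=\int_0^1w^jk(w)\,dw$, and let $G$ be the distribution function of $z_3$ under $\mu$. The measure $\mu$ is even in each coordinate, so the components of $g(A_0)$ are $g_j=E_\mu(z_j\phi)/E_\mu z_j^2$, and $g_2=0$. Since $z_1$ and $z_3$ are independent under $\mu$, as $s\downarrow0$,

$$g_1=\frac{E_\mu\{z_1G(sz_1)\}}{E_\mu z_1^2}=\frac{k(0)}{2m_0}\,s+o(s),\qquad g_3\to\frac{m_1}{2m_2}.$$

Thus $\lambda=g_1/g_3$ satisfies $\lambda/s\to\kappa=k(0)m_2/(m_0m_1)$. With $\beta=e^{-1/2}=0.60653\ldots$ and $\theta=\int_0^1e^{-w^2/2}dw=0.85562\ldots$, direct integration gives

$$k(0)=1-\beta<0.394,\qquad m_0=\theta-\beta>0.249,$$
$$m_1=1-\tfrac32\beta>0.090,\qquad m_2=\theta-\tfrac43\beta<0.047.$$

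Hence $0<\kappa<0.83$, and $0<\lambda<s$ for small $s$.

*All three intercepts are positive.* The two halves are $A_\pm=\{\pm(z_3+\lambda z_1)\ge0\}$. By symmetry $a(A_0)=\frac12$, and by continuity of (A1), $a(A_+)\to1$ as $s\downarrow0$. On $A_-\cap Q$, the function $\phi$ is the indicator of the wedge

$$\Lambda=\{z\in Q:-sz_1<z_3\le-\lambda z_1\},$$

which has positive mass because $\lambda<s$. By (A1),

$$a(A_-)=\int_\Lambda\ell_s\,d\mu,\qquad \ell_s(z)=(1,0,0,0)\,\Gamma(A_-)^{-1}v(z).$$

As $s\downarrow0$, $\ell_s$ converges uniformly on $Q$ to the corresponding function $\ell_0$ for the half-space $\{z_3\le0\}$. By symmetry in $z_1$ and $z_2$, $\ell_0$ depends only on $z_3$. Its value at $z_3=0$ is a diagonal entry of a positive definite matrix, so it is positive. Since $|z_3|\le s$ on $\Lambda$, we have $\ell_s>0$ on $\Lambda$ for small $s$. Therefore $a(A_-)>0$.

Fix such an $s$. The vector $g(A_0)$ is nonzero at $\delta=0$ and continuous in $\delta$, so the three intercepts are also continuous in $\delta$ near zero. They therefore remain positive for all sufficiently small $c>0$. Since $\widehat f(p)$ is always a convex combination of the three fitted intercepts, (A2) proves the proposition, with $b_0$ equal to half the smallest of their limits. ∎
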